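# Linear Convergence of Multiband Robust Deconvolution by Completing the Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nenov, Lostanlen, and Balazs proved that $t$ iterations of their deconvolution algorithm SNAKE multiply the optimality gap by at most $\rho^t$, where $\rho<1$ is set by the worst-conditioned subband. We give a short, self-contained proof, which applies the Cauchy–Schwarz inequality and completes a square. It yields the stronger factor $\rho^{2t}$, and an explicit example attains this factor at every iteration.**

***Index Terms*—Convergence rates, deconvolution, filterbanks, least squares, proximal gradient descent.**

## I. Introduction

Deconvolution looks for a kernel $w\in\mathbb R^N$ that carries a known input $x\in\mathbb R^N$ close to an observed output $y\in\mathbb R^N$ under circular convolution:

$$(w*x)[n]=\sum_{m=0}^{N-1}w[m]\,x[(n-m)\bmod N].\tag{1}$$

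When $y$ is noisy, a penalty is added to the least-squares error. In the multiband robust deconvolution problem (Multi-RDCP) of Nenov, Lostanlen, and Balazs [1], a filterbank splits the data into subbands, each with its own kernel and its own Euclidean-norm penalty. Their algorithm SNAKE normalizes each subband and runs proximal gradient descent (PGD) on it. Their main theorem [1, Theorem III.6] bounds the relative optimality gap after $t$ iterations by $\rho^t$, with $\rho$ as in Equation (12) below.

This article gives a simpler proof of that theorem. We read each proximal step as a plain gradient step on a quadratic which lies below the cost and touches it at the new iterate. A gradient step on a quadratic can be computed exactly, one frequency at a time, and the cost inherits the resulting contraction.

The outcome is Theorem III.2, which contains the theorem of [1] and doubles its exponent. The work is done in Lemma II.3 and Theorem II.4. The references serve only for credit and comparison.

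*Note.* Norms are Euclidean, $\hat v$ is the discrete Fourier transform of $v$, and $\tilde v[n]=v[-n\bmod N]$. If $A$ is the matrix of $v\mapsto a*v$, then $A^\top v=\tilde a*v$. Thus $A$ multiplies the $k$th Fourier coefficient by $\hat a[k]$, and $A^\top A$ multiplies it by $|\hat a[k]|^2$. We also use Parseval's identity $\|\hat v\|^2=N\|v\|^2$ and the equality $\operatorname{ran}(A^\top)=\operatorname{ran}(A^\top A)$, which holds for every real matrix.

## II. Proximal steps in a single band

**Definition II.1.** For nonzero $a\in\mathbb R^N$, let $S_{\max}(a)$ be the largest of the numbers $|\hat a[k]|^2$, and let $S^+_{\min}(a)$ be the smallest positive one.

**Definition II.2.** Let $\lambda\ge0$ and $a,b\in\mathbb R^N$ with $S_{\max}(a)=1$, and let $A$ be the matrix of $v\mapsto a*v$. The *normalized cost* is

$$F(v)=\tfrac12\|Av-b\|^2+\lambda\|v\|,\qquad F^*=\inf_{\mathbb R^N}F.\tag{2}$$

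The *PGD step* sends $w$ to $w^+$, where

$$z=w-A^\top(Aw-b),\qquad w^+=\max\big(0,1-\lambda/\|z\|\big)\,z,\tag{3}$$

with $w^+=0$ if $z=0$. We set $q=1-S^+_{\min}(a)\in[0,1)$.

Several analyses of this step are known. The one in [1] adapts the proximal Polyak–Łojasiewicz method of Karimi, Nutini, and Schmidt [2] to the row space $\operatorname{ran}(A^\top)$, through six lemmas and a proposition. The shortest earlier route that we know is the segment argument, which goes back at least to Nesterov [3]. For $w$ in the row space, a minimizer $w^*$, and $v=qw+(1-q)w^*$, it reads

$$F(w^+)\le F(v)+\tfrac q2\|v-w\|^2\le qF(w)+(1-q)F^*.$$

To justify this line, one shows that (3) minimizes a model of $F$, that the model lies above $F$, and that $w^*$ belongs to the row space. One then applies strong convexity on that space twice, along a tangent and along a chord.

The sharp factor $q^2$ is due, for strongly convex problems, to Taylor, Hendrickx, and Glineur [4, Theorem 3.3]. They weight five inequalities and verify a sum-of-squares identity. It also follows from a theorem of Cortild and Ketels [5, Theorem 4.1], proved by a differential inequality.

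These methods are designed for general smooth data terms. For the cost (2), the following argument reaches $q^2$ directly from the formula (3). It needs no upper model, no strong convexity inequality, no minimizer of $F$, and no tuned point or multiplier.

**Lemma II.3.** *Given a step (3), let $p=z-w^+$ and*

$$G(v)=\tfrac12\|Av-b\|^2+\langle p,v\rangle.\tag{4}$$

*Then $G\le F$ on $\mathbb R^N$, and $G(w^+)=F(w^+)$.*

*Proof.* If $\|z\|\le\lambda$, then $w^+=0$ and $p=z$. Otherwise, $w^+$ is a positive multiple of $z$ and $p=\lambda z/\|z\|$. In both cases $\langle p,w^+\rangle=\lambda\|w^+\|$ and $\|p\|\le\lambda$. By Cauchy–Schwarz, $\langle p,v\rangle\le\lambda\|v\|$ for all $v$. ☐

**Theorem II.4.** *If $w\in\operatorname{ran}(A^\top)$, then $w^+\in\operatorname{ran}(A^\top)$ and*

$$F(w^+)-F^*\le q^2\big(F(w)-F^*\big).\tag{5}$$

*Proof.* The vector $z$ lies in $\operatorname{ran}(A^\top)=\operatorname{ran}(A^\top A)$, and so do its multiples $w^+$ and $p$. We may therefore write $p=A^\top b-A^\top Au$ for some $u\in\mathbb R^N$. Substituting this into (4) and completing the square gives

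$$G(v)=G(u)+\tfrac12\|A(v-u)\|^2\qquad(v\in\mathbb R^N).\tag{6}$$

Substituting it into $w^+=z-p$ gives

$$w^+-u=(I-A^\top A)(w-u).\tag{7}$$

By (7), the $k$th Fourier coefficient of $A(w^+-u)$ is $1-|\hat a[k]|^2$ times that of $A(w-u)$. Both coefficients vanish if $\hat a[k]=0$, and otherwise the factor lies in $[0,q]$. Hence, by Parseval's identity and (6),

$$G(w^+)-G(u)\le q^2\big(G(w)-G(u)\big).\tag{8}$$

Since $G\le F$, we have $G(u)=\min G\le F^*$. Lemma II.3 and (8) now give

$$F(w^+)=G(w^+)\le q^2G(w)+(1-q^2)G(u)\le q^2F(w)+(1-q^2)F^*,\tag{9}$$

which is (5). ☐

*Note.* Equation (7) is the classical error recursion of Landweber's iteration [6]. The vector $p$ is the usual subgradient of the penalty at the new iterate. The proof of [4, Theorem 3.3] already bounds the penalty through this subgradient, with the same weights as in (9). For projected gradient descent, the step of absorbing such a vector into a linear perturbation of the objective appears in [7, proof of Lemma 1]. Both works treat the smooth term by weighted interpolation inequalities. The simplification here comes from measuring the step from $u$, which minimizes $G$ and is chosen anew at each iteration. The two identities (6) and (7) then replace those inequalities, even when $A$ is singular.

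*Note.* For any nonzero $x$ and $L=S_{\max}(x)$, PGD with step size $1/L$ on $\frac12\|w*x-y\|^2+\lambda\|w\|$ is the step (3) for the data $(x/\sqrt L,\ y/\sqrt L,\ \lambda/L)$. This rescaling divides the cost by $L$. So Theorem II.4 also gives the single-band result [1, Theorem II.14], with exponent $2t$.

## III. Summation over the filterbank

We now recall the problem and the algorithm of [1]. Each subband is an instance of Definition II.2, so it remains to add up the bounds.

**Definition III.1** ([1]). Let $x,y\in\mathbb R^N$. For $0\le j<J$, take a filter $\psi_j\in\mathbb R^N$ and a weight $\lambda_j\ge0$. Put $x_j=\psi_j*x$ and $L_j=S_{\max}(x_j)$, where $L_j>0$ is required. The *Multi-RDCP cost* of $\mathbf W=(w_0,\dots,w_{J-1})\in(\mathbb R^N)^J$ is

$$F_\Psi(\mathbf W)=\sum_{j=0}^{J-1}\left(\frac1{2L_j}\Big\|w_j*x_j-\sqrt{L_j}\,(\psi_j*y)\Big\|^2+\lambda_j\|w_j\|\right).\tag{10}$$

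Its infimum is denoted by $F_\Psi^*$.

**Algorithm 1** (the iterates $\mathbf W^{(t)}$ of SNAKE [1]). In each subband $j$, start from $w_j^{(0)}=0$. For $t=0,1,2,\dots$, compute

$$\begin{aligned}
z_j^{(t)}&=w_j^{(t)}-\tfrac1{L_j}\Big(w_j^{(t)}*x_j-\sqrt{L_j}\,(\psi_j*y)\Big)*\tilde x_j,\\
w_j^{(t+1)}&=\max\big(0,1-\lambda_j/\|z_j^{(t)}\|\big)\,z_j^{(t)}.
\end{aligned}\tag{11}$$

*Note.* The condition $L_j>0$ is also imposed in [1], since the algorithm divides by $L_j$. There, the filters moreover form a Parseval filterbank, meaning that $\sum_j\|\psi_j*v\|^2=\|v\|^2$ for all $v$. That property serves to merge the final subband kernels into one, and the theorem below holds with or without it.

**Theorem III.2.** *In the setting of Definition III.1, let*

$$\rho=1-\min_{0\le j<J}\frac{S^+_{\min}(\psi_j*x)}{S_{\max}(\psi_j*x)}.\tag{12}$$

*Then, for every integer $t\ge0$,*

$$F_\Psi(\mathbf W^{(t)})-F_\Psi^*\le\rho^{2t}\big(F_\Psi(\mathbf W^{(0)})-F_\Psi^*\big).\tag{13}$$

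*Proof.* The $j$th summand $F_j$ of (10) is the cost (2) with $a=x_j/\sqrt{L_j}$, $b=\psi_j*y$, and $\lambda=\lambda_j$. For these data, $S_{\max}(a)=1$, $q\le\rho$, and (11) is the step (3). The starting point $0$ lies in $\operatorname{ran}(A^\top)$, so $t$ applications of Theorem II.4 give

$$F_j(w_j^{(t)})-F_j^*\le\rho^{2t}\big(F_j(w_j^{(0)})-F_j^*\big).$$

The variables $w_j$ are independent, so $F_\Psi^*=\sum_jF_j^*$. Adding the $J$ inequalities gives (13). ☐

Since $0\le\rho<1$, we have $\rho^{2t}\le\rho^t$. Dividing (13) by the initial gap, whenever it is nonzero, therefore gives [1, Theorem III.6] in full.

## IV. Worked example

We show that (13) can be an equality for all $t$. Take any $x$, weights, and filters as in Definition III.1 such that the spectra $\hat\psi_j$ have pairwise disjoint supports. A Parseval filterbank of ideal bandpass filters is one such choice.

Put $\mu=1-\rho>0$, and pick $j$ and $k$ with $|\hat x_j[k]|^2/L_j=\mu$. Let $A$ be convolution by $x_j/\sqrt{L_j}$, and let $e$ be the sequence $\cos(2\pi kn/N)$ scaled to unit norm. Then $A^\top Ae=\mu e$. Choose the observation

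$$y=\frac{1+\lambda_j/\mu}{\sqrt{L_j}}\;(x*e).$$

For $i\ne j$, we have $\psi_i*y=0$, so subband $i$ stays at its minimizer $0$. In subband $j$, we have $b=(1+\lambda_j/\mu)Ae$. For $w=se$ with $s\ge0$, Equations (2) and (3) give

$$z=(\rho s+\mu+\lambda_j)e,\qquad w^+=(\rho s+\mu)e,\qquad F_j(se)=F_j(e)+\tfrac\mu2(1-s)^2.$$

By induction, $w_j^{(t)}=(1-\rho^t)e$. The costs of these iterates tend to $F_j(e)$, and by Theorem II.4 they tend to $F_j^*$. Thus $F_j^*=F_j(e)$, and

$$F_\Psi(\mathbf W^{(t)})-F_\Psi^*=\tfrac\mu2\,\rho^{2t}\qquad\text{for every }t\ge0.$$

## V. Conclusion

The linear convergence of SNAKE follows from that of gradient descent on a quadratic. Cauchy–Schwarz places a quadratic below the cost, in contact with it at the next iterate, and completing the square gives the contraction. The resulting factor $\rho^{2t}$ halves the iteration bound obtained from [1] and cannot be improved in general.

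The argument uses the penalty only through Lemma II.3 and the invariance of the row space. It therefore also applies to any other norm whose proximal operator preserves that space.
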